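# The exceptional right-hand sides in the Farkas-type theorem for DC inequality systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Farkas-type theorem of Boţ, Hodrea and Wanka for $m$ DC inequalities assumes a Slater-type condition for every linearization of the system. We drop this assumption and measure the set of right-hand sides at which the theorem fails for at least one objective. All functions are finite, and the variable ranges over a compact convex set. In two variables, for objectives $g-h$ in which $g$ has a Lipschitz gradient, the exceptional set has Hausdorff dimension at most $m+\frac54-\sqrt2$. There are systems for which affine objectives alone attain this value. In three or more variables the exceptional set can have interior points, again with affine objectives.

**Key Words.** Farkas-type results, DC functions, constraint qualifications, Hausdorff dimension

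## 1 Introduction

A system of DC inequalities $g_i-h_i\le b_i$, $i=1,\dots,m$, becomes convex when each $h_i$ is replaced by an affine minorant. Martínez-Legaz and Volle [12] based a duality theory on this observation. Boţ, Hodrea and Wanka [3] used it to characterize, by conjugate functions, the DC inequalities $g-h\ge0$ that follow from the system. Their theorem requires a Slater-type condition for each of the convex systems obtained. This condition can fail for every right-hand side, as it does for $g_1=0$ and $h_1(x)=x^2$ on $[-1,1]$. Other qualification conditions for DC programs can be found in [6], [8] and [13].

We ask how much of the theorem survives with no qualification at all. A right-hand side $b$ is called exceptional if some valid inequality has no dual certificate. Any condition on the constraints that guarantees the theorem must exclude all such $b$.

The closest earlier results concern generic right-hand sides. For one objective fixed in advance, multipliers exist for almost every $b$ by Clarke's calmness argument [4, Section 6.4], but the null set depends on the objective. Results valid for all objectives at once come from theorems of Sard type. They were obtained by Spingarn and Rockafellar [17] for sufficiently smooth constraints, and by Bolte, Hochart and Pauwels [2] for definable ones. For DC functions of two variables, the stationary values form a null set (Landis [10], Pavlica and Zajíček [14]; see [15] for Clarke critical values). No bound below one is possible for their Hausdorff dimension. In three variables, examples of Whitney's type [19] have an interval of critical values. A critical value need not be exceptional for affine objectives, however, since the critical point may lie inside the convex hull of the feasible set.

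We work with finite convex functions and a compact convex ground set. In the plane, when $g$ has a Lipschitz gradient, we show that the largest possible dimension of the exceptional set is exactly
$$m-1+\alpha,\qquad \alpha=\frac94-\sqrt2=0.8357\ldots$$
No smoothness is required of $h$ or of the constraints. In three variables we construct one DC constraint for which a whole interval of right-hand sides is exceptional. Both examples use affine objectives, and neither can be repaired by choosing another DC decomposition of the constraint.

Section 2 fixes the setting. The upper bound is proved in section 3 and the examples are constructed in section 4. Section 5 treats some special cases and shows that continuity of the gradient of $g$ does not suffice for the upper bound.

## 2 Notations and preliminaries

We write $|\cdot|$ for the Euclidean norm, $\dim$ for Hausdorff dimension and $\mathbf 1=(1,\dots,1)^T$. The symbols $f^*$, $\partial f$ and $f'(x;\cdot)$ denote the conjugate, the subdifferential and the one-sided directional derivative. Further, $f_X^*(p)=\sup_{x\in X}\{p^Tx-f(x)\}$, and $\delta_X$, $\sigma_X$ are the indicator and support functions of $X$.

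Throughout, $X\subseteq\mathbb R^n$ is nonempty, compact and convex, and $g,h,g_i,h_i:\mathbb R^n\to\mathbb R$ are convex. Put $f_i=g_i-h_i$ and
$$\mathcal F(b)=\{x\in X: f_i(x)\le b_i,\ i=1,\dots,m\},\qquad b\in\mathbb R^m.$$
Under its constraint qualification, Theorem 4.1 in [3] states that the following assertions are equivalent:

(i) $x\in\mathcal F(b)\Rightarrow g(x)-h(x)\ge0$;

(ii) for all $x^*\in\operatorname{dom}(h^*)$ and $y^*\in\prod_{i=1}^m\operatorname{dom}(h_i^*)$ there exist $p\in\mathbb R^n$ and $q\in\mathbb R^m_+$ with
$$h^*(x^*)+\sum_{i=1}^m q_i\big(h_i^*(y_i^*)-b_i\big)-g^*(p)-\Big(\sum_{i=1}^m q_ig_i\Big)_X^*\Big(x^*+\sum_{i=1}^m q_iy_i^*-p\Big)\ge0 .$$

For given $x^*$ and $y^*$ let
$$\tilde g(x)=g(x)-x^{*T}x+h^*(x^*),\qquad \tilde g_i(x)=g_i(x)-y_i^{*T}x+h_i^*(y_i^*)-b_i .$$
Then $\tilde g\ge g-h$ and $\tilde g_i\ge f_i-b_i$. Equality holds at $x$ exactly when $x^*\in\partial h(x)$, respectively $y_i^*\in\partial h_i(x)$. By Fenchel's duality theorem [16], a vector $p$ as in (ii) exists for a given $q$ if and only if
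$$\tilde g+\sum_{i=1}^m q_i\tilde g_i\ge0\quad\text{on }X. \tag{1}$$
We use (ii) only in this form. It shows that (ii) always implies (i).

**Definition 2.1** Fix $X$ and the functions $g_i,h_i$. Let $E$ be the set of $b\in\mathbb R^m$ for which some pair $(g,h)$ satisfies (i) but not (ii). We write $E_{\rm Lip}$ for this set when $g$ is required to be differentiable with a gradient that is Lipschitz on $X$. We write $E_{\rm aff}$ when $g$ is required to be affine and $h=0$.

Thus $E_{\rm aff}\subseteq E_{\rm Lip}\subseteq E$. We need three classical results.

**Theorem 2.1** (Whitney; cf. [18, Chapter VI]) Let $\Xi\subseteq\mathbb R^d$ be compact and $1<r<2$. Suppose that $w:\Xi\to\mathbb R$ and $v:\Xi\to\mathbb R^d$ satisfy
$$|v(\xi)-v(\xi')|\le C|\xi-\xi'|^{r-1},\qquad |w(\xi)-w(\xi')-v(\xi')^T(\xi-\xi')|\le C|\xi-\xi'|^r$$
on $\Xi\times\Xi$. Then there is $W\in C^1(\mathbb R^d)$, with bounded and $(r-1)$-Hölder gradient, such that $W=w$ and $\nabla W=v$ on $\Xi$.

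**Theorem 2.2** (Danskin [5]) Let $e$ range over a compact metric space, and let $J_e(z)$ and $\nabla J_e(z)$ be continuous in $(e,z)$. If $\max_eJ_e(x)$ is attained only at $\bar e$, then $\max_eJ_e$ is differentiable at $x$, with gradient $\nabla J_{\bar e}(x)$.

**Theorem 2.3** (Bates [1]) The critical values of a real function on $\mathbb R^2$ with Lipschitz gradient form a Lebesgue null set.

Finally, for an integer $Q\ge2$ and a real $M\ge Q$, the set of sums $\sum_{N\ge1}e_NM^{-N}$ with $e_N\in\{0,\dots,Q-1\}$ has dimension $\log Q/\log M$. For $M=Q$ it is $[0,1]$.

## 3 The Farkas-type result in the plane

Define the convex functions
$$H=\sum_{i=1}^m h_i,\qquad G_b=H+\max_i(f_i-b_i)=\max_i\Big(g_i-b_i+\sum_{j\ne i}h_j\Big).$$
The first lemma holds for every $n$. It rests on the familiar fact that a Slater condition is needed only for the active constraints (compare the pointwise condition in [13]).

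**Lemma 3.1** For $b\in E$ there exist $x_b\in X$ and $y_b\in\partial H(x_b)$ such that
$$G_b(x_b)=H(x_b),\qquad G_b(z)\ge G_b(x_b)+y_b^T(z-x_b)\quad\forall z\in X. \tag{2}$$
If $b\in E_{\rm Lip}$, they can be chosen together with a vector $v_b$ such that
$$v_b^T(z-x_b)\le\tfrac12|z-x_b|^2\quad\forall z\in\mathcal F(b),\qquad \max_{z\in X}v_b^T(z-x_b)>0. \tag{3}$$

**Proof.** Let (i) hold, and take $x^*,y^*$ for which no $q\ge0$ satisfies (1). The set $\{(\tilde g(x),\tilde g_1(x),\dots,\tilde g_m(x)):x\in X\}+\mathbb R_+^{m+1}$ is closed and convex. If it did not contain $0$, separation would give $\lambda\ge0$ with $\lambda_0\tilde g+\sum\lambda_i\tilde g_i\ge1$ on $X$. Since $\tilde g$ is bounded on $X$, we could increase $\lambda_0$ slightly and divide by it to obtain (1).

Hence there is $x_b\in X$ at which $\tilde g$ and all $\tilde g_i$ are nonpositive. This point is feasible. Since $\tilde g\ge0$ on $\mathcal F(b)$, we have $\tilde g(x_b)=0$.

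Let $I=\{i:f_i(x_b)=b_i\}$. For $i\in I$ we have $\tilde g_i(x_b)=0$, and so $y_i^*\in\partial h_i(x_b)$. Near $x_b$, the convex set $\{z\in X:\tilde g_i(z)\le0,\ i\in I\}$ is contained in $\mathcal F(b)$. Thus $x_b$ minimizes $\tilde g$ on this set locally, and hence globally. If $I$ were empty, or if these constraints had a Slater point in $X$, the Lagrange multiplier theorem would give (1). Therefore $I\ne\emptyset$, which means that $G_b(x_b)=H(x_b)$, and $\max_{i\in I}\tilde g_i\ge0$ on $X$.

Choose $y_i\in\partial h_i(x_b)$ for all $i$, with $y_i=y_i^*$ for $i\in I$. Put $\ell_i(z)=h_i(x_b)+y_i^T(z-x_b)$ and $y_b=\sum y_i$. For each $z\in X$ some $i\in I$ satisfies $g_i(z)-b_i\ge\ell_i(z)$. Hence $G_b(z)\ge\sum_j\ell_j(z)$, which proves (2).

If $\nabla g$ has Lipschitz constant $L>0$ on $X$, take $v_b=-\nabla\tilde g(x_b)/L$. On $\mathcal F(b)$,
$$0\le\tilde g(z)\le -Lv_b^T(z-x_b)+\tfrac L2|z-x_b|^2 .$$
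Since (1) fails for $q=0$, some $z\in X$ has $\tilde g(z)<0$. By convexity, $v_b^T(z-x_b)>0$ for this $z$. □

For the rest of the section let $n=2$. Property (3) is preserved when $v_b$ is multiplied by a number in $(0,1]$, so we may assume that $x_b+v_b$ has a rational coordinate. Consequently, $E_{\rm Lip}$ is a countable union of bounded sets $E'$ on each of which $|v_b|$ is bounded away from zero and
$$x_b+v_b=c+P_be,\qquad P_b\in[0,1],$$
with a fixed point $c$ and a fixed coordinate unit vector $e$. Fix such a set $E'$. Constants denoted by $C$ depend only on the system and on $E'$.

Put
$$\varphi_P(z)=Pe^Tz-\tfrac12|z-c|^2,\qquad \psi_b(P)=\max_{z\in\mathcal F(b)}\varphi_P(z).$$
The function $\psi_b(P)$ is convex in $P$ and nondecreasing in $b$. For $b\in E'$ let
$$\pi_b(z)=\varphi_{P_b}(z)-\varphi_{P_b}(x_b)=v_b^T(z-x_b)-\tfrac12|z-x_b|^2 .$$
By (3), $\psi_b(P_b)=\varphi_{P_b}(x_b)$. We also define
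$$D_b(z)=G_b(z)-G_b(x_b)-y_b^T(z-x_b)+|z-x_b|^2,$$
$$S_b(\varepsilon)=\{z\in X:D_b(z)\le\varepsilon\},\qquad \mu_b(\varepsilon)=\max_{z\in S_b(\varepsilon)}\pi_b(z).$$
On $X$ we have $D_b\ge G_b-H$ and $D_b\ge|\cdot-x_b|^2$. Therefore
$$z\in S_b(\varepsilon)\ \Rightarrow\ z\in\mathcal F(b+\varepsilon\mathbf 1),\quad |z-x_b|\le\sqrt\varepsilon . \tag{4}$$
By (3), some $z\in S_b(1)$ has $c_b:=\pi_b(z)>0$. Using the point $x_b+\varepsilon(z-x_b)$ and (4), we get
$$c_b\,\varepsilon\le\mu_b(\varepsilon)\le C\sqrt\varepsilon,\qquad 0<\varepsilon\le1. \tag{5}$$

Call a finite set $T\subseteq E'$ a *$\delta$-chain* if it can be ordered so that, whenever $b$ precedes $b'$,
$$\min_i(b_i'-b_i)\ge\delta,\qquad \max_i(b_i'-b_i)-\min_i(b_i'-b_i)\le\delta .$$
The next lemma counts the elements of a chain by using two scales at once. It combines two known devices: passing from a section of a convex function to its polar set (cf. [7]), and integrating the support functions of nested sets (cf. [11]).

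**Lemma 3.2** Let $0<4\delta\le\varepsilon\le\min\{1,A\}$, and let $T$ be a $\delta$-chain with $\mu_b(\varepsilon)\le A$ for all $b\in T$. Then
$$\#T\le C\,\frac{\varepsilon}{\delta}\,\frac{A}{\varepsilon^{3/2}}. \tag{6}$$
If moreover $\mu_b(\delta)\ge a>0$ for all $b\in T$, then
$$\#T\le C\Big(\frac{\sqrt\varepsilon}{a^2}+\frac{A^2}{a\,\varepsilon^{3/2}}\Big). \tag{7}$$

**Proof.** Assume $T\neq\emptyset$. Let $V_b$ be the triangle whose vertices are $\varepsilon v_b/(8A)$ and the two vectors of length $\sqrt\varepsilon/4$ orthogonal to $v_b$. Its area is at least $\varepsilon^{3/2}/(CA)$.

For $z\in S_b(\varepsilon)$ we have $v_b^T(z-x_b)\le A+\varepsilon/2\le2A$. Together with (4), this gives $w^T(z-x_b)\le\varepsilon/4$ for all $w\in V_b$. If $z\in X$ and $D_b(z)>\varepsilon$, the same estimate applies to the point $x_b+\varepsilon(z-x_b)/D_b(z)\in S_b(\varepsilon)$. Hence
$$w^T(z-x_b)\le\tfrac14\big(\varepsilon+D_b(z)\big)\qquad\forall w\in V_b,\ z\in X. \tag{8}$$

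Call $U\subseteq T$ a *cluster* if the triangles $y_b+2x_b+V_b$, $b\in U$, have a common point. All these triangles lie in a fixed disc. By comparison of areas, a subset of $T$ whose clusters have at most $N$ elements has cardinality at most
$$CNA\,\varepsilon^{-3/2}. \tag{9}$$

Let $b,b'$ belong to a cluster, say $y_b+2x_b+w=y_{b'}+2x_{b'}+w'$ with $w\in V_b$, $w'\in V_{b'}$. The values of $G_b-G_{b'}$ lie between $\min_i(b_i'-b_i)$ and $\max_i(b_i'-b_i)$. Thus $\Sigma=D_b(x_{b'})+D_{b'}(x_b)$ satisfies, by (8),
$$\Sigma\le\delta+(w-w')^T(x_{b'}-x_b)\le\tfrac34\varepsilon+\tfrac14\Sigma .$$
So $\Sigma\le\varepsilon$, and
$$x_{b'}\in S_b(\varepsilon)\quad\text{for all }b,b'\text{ in a cluster}. \tag{10}$$
Some constraint $i$ is active at $x_{b'}$. For this $i$, (4) and (10) give $b_i'\le b_i+\varepsilon$. A cluster therefore has at most $1+\varepsilon/\delta$ elements, and (6) follows from (9).

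We turn to (7). Note that $a\le A$. Put $\theta=a/(4\sqrt\varepsilon)$, so that $\theta\le C$ by (5). Call $b\in T$ *sharp* if $\psi_{b+\delta\mathbf 1}-\psi_b\ge a/4$ throughout at least one of the intervals $(P_b-\theta,P_b)$ and $(P_b,P_b+\theta)$. By monotonicity, the nonnegative functions $\psi_{b+\delta\mathbf 1}-\psi_b$, $b\in T$, have sum at most $C$ on $[-\theta,1+\theta]$. Integration shows that the number of sharp elements is at most $C\sqrt\varepsilon/a^2$.

We claim that every $b\in T$ which is not sharp satisfies
$$\psi_{b+\delta\mathbf 1}(P)-\varphi_P(x_b)\ge\tfrac a4+\sqrt\varepsilon\,|P-P_b|\qquad\forall P\in\mathbb R. \tag{11}$$
For $|P-P_b|\le\theta$, use a maximizer of $\pi_b$ on $S_b(\delta)$. By (4), the left side of (11) is at least $a-\theta\sqrt\varepsilon=3a/4$, which suffices. Since $b$ is not sharp, it follows that the convex function $P\mapsto\psi_b(P)-\varphi_P(x_b)$ is at least $a/2$ somewhere in each of the two intervals. It vanishes at $P_b$. For $|P-P_b|\ge\theta$ it is therefore at least
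$$\frac{a}{2\theta}|P-P_b|=2\sqrt\varepsilon\,|P-P_b|\ge\frac a4+\sqrt\varepsilon\,|P-P_b| .$$
This proves (11).

Now let $U$ be a cluster without sharp elements, and let $\bar x$ be the point $x_b$ belonging to its last element. If $b$ precedes $b'$ in $U$, then $b'\ge b+\delta\mathbf 1$. Also $|x_b-\bar x|\le\sqrt\varepsilon$ by (10). Hence (11) gives
$$\begin{aligned}-\pi_{b'}(\bar x)&=\psi_{b'}(P_{b'})-\varphi_{P_{b'}}(\bar x)\\ &\ge\tfrac a4+\sqrt\varepsilon\,|P_{b'}-P_b|+\varphi_{P_{b'}}(x_b)-\varphi_{P_{b'}}(\bar x)\ \ge\ \tfrac a4-\pi_b(\bar x).\end{aligned}$$
So the numbers $\pi_b(\bar x)$ decrease by at least $a/4$ at each step along $U$. The first is at most $A$ by (10), and the last is $0$. Thus $\#U\le5A/a$, and (9) yields (7). □

**Theorem 3.3** If $n=2$, then
$$\dim E_{\rm Lip}\le m-1+\alpha=m+\tfrac54-\sqrt2 .$$
Thus, for all $b$ outside one set of at most this dimension, (i) and (ii) are equivalent for every convex $h$ and every convex $g$ whose gradient is Lipschitz on $X$.

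**Proof.** It suffices to treat one set $E'$. We first pass from chains to coverings. In the coordinates $(b_1,b_2-b_1,\dots,b_m-b_1)$, take a grid of cubes of side $\delta/2$. The set $E'$ meets at most $C\delta^{1-m}$ columns parallel to the first axis. Points chosen from every fourth cube of one column form a $\delta$-chain. Hence a set $Y\subseteq E'$ whose $\delta$-chains have at most $N$ elements can be covered by $CN\delta^{1-m}$ sets of diameter $C\delta$.

By (5),
$$\beta_b=\limsup_{k\to\infty}\frac{\log\mu_b(2^{-k})}{\log 2^{-k}}\in[\tfrac12,1].$$
Fix a small $\eta>0$. Finitely many sets $E'_\beta=\{b\in E':|\beta_b-\beta|<\eta\}$, with $\beta\in[\frac12,1]$, cover $E'$. Each $b\in E'_\beta$ satisfies $\mu_b(\varepsilon)\le\varepsilon^{\beta-\eta}$ for infinitely many $\varepsilon=2^{-k}$. By monotonicity of $\mu_b$, it also satisfies $\mu_b(\delta)\ge\delta^{\beta+\eta}$ for all sufficiently small $\delta$.

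For large $k$ put $\varepsilon=2^{-k}$ and $A=\varepsilon^{\beta-\eta}$. With $\delta=\delta_k$ chosen below and $a=\delta^{\beta+\eta}$, let
$$Y_k=\{b\in E':\mu_b(\varepsilon)\le A,\ \mu_b(\delta)\ge a\}.$$
Every point of $E'_\beta$ lies in infinitely many $Y_k$. Let $T\subseteq Y_k$ be a $\delta$-chain.

If $\beta\ge\frac23$, take $\delta=\varepsilon/4$. Then (6) gives $\#T\le C\delta^{-5/6-\eta}$, and $\frac56<\alpha$.

If $\beta<\frac23$, put $\rho=\beta/(2-2\beta)\in[\frac12,1)$ and take $\delta=\varepsilon^{1/\rho}$. This choice balances the two terms in (7), because $\beta+\rho(\frac32-2\beta)=2\beta-\frac\rho2$. We obtain $\#T\le C\delta^{-(2\beta-\rho/2)-3\eta}$. By the inequality of arithmetic and geometric means,
$$2\beta-\frac\rho2=\frac94-2(1-\beta)-\frac1{4(1-\beta)}\le\frac94-\sqrt2=\alpha .$$

In both cases $Y_k$ is covered by $C\delta_k^{-(m-1+\alpha+3\eta)}$ sets of diameter $C\delta_k$. Since $\delta_k$ decreases geometrically, summing over $k\ge k_0$ and letting $k_0\to\infty$ gives $\dim E'_\beta\le m-1+\alpha+3\eta$. The same bound holds for $E'$, and $\eta$ was arbitrary. □

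## 4 Systems with large exceptional sets

The auxiliary notation of section 3 is not used here. We take $m=1$ and first explain how $h_1$ is obtained from $g_1$.

Let $g_1:\mathbb R^n\to\mathbb R$ be convex and let $K\subseteq\mathbb R\times\mathbb R^n$ be nonempty and compact. The first coordinates of the elements of $K$ are called its *levels*. Put
$$D(z,x)=g_1(z)-g_1(x)-g_1'(x;z-x)\ge0,$$
$$h_1(z)=\max\{g_1(x)+y^T(z-x)-r:\ (r,x)\in K,\ y\in\partial g_1(x)\}.$$
The maximum is taken over a compact set. Thus $h_1$ is finite and convex, and
$$f_1(z)=\min_{(r,x)\in K}\big(r+D(z,x)\big). \tag{12}$$

**Lemma 4.1** Let $(t,\bar x)\in K$ with $\bar x\in\operatorname{int}X$. Let $g$ be convex and differentiable, with $g(\bar x)=0$ and $\nabla g(\bar x)\ne0$. Suppose that, for all $z\in X$,
$$(r,x)\in K,\quad D(z,x)\le t-r\quad\Rightarrow\quad g(z)\ge0. \tag{13}$$
Then, for $b=t$ and $h=0$, (i) holds and (ii) fails. This remains true for every representation of $f_1$ as a difference of finite convex functions.

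**Proof.** Assertion (i) follows from (12) and (13). Put $u=-\nabla g(\bar x)$. By (12), $f_1(\bar x+su)\le t+o(s)$ as $s\downarrow0$. Given any representation $f_1=\hat g_1-\hat h_1$, choose $y_1^*\in\partial\hat h_1(\bar x)$ with $y_1^{*T}u=\hat h_1'(\bar x;u)$. The corresponding function $\tilde g_1$ satisfies
$$\tilde g_1(\bar x+su)=f_1(\bar x+su)-t+o(s)\le o(s).$$
Since $g(\bar x+su)=-s|u|^2+o(s)$, no $q\ge0$ satisfies (1). □

Call a level $t$ *exposed* if there are $(t,\bar x)\in K$ and $u=(p,1)$, $|p|\le1$, such that (13) holds for all $z\in\mathbb R^n$ with $g(z)=u^T(\bar x-z)$. When $X$ is a sufficiently large cube, all exposed levels belong to $E_{\rm aff}$.

We treat $n=2$ and $n=3$ together. Write $n=d+1$ and put
$$\gamma=\begin{cases}\sqrt2-1,&d=1,\\ 2/3,&d=2,\end{cases}\qquad \beta=\frac{2+d(1-\gamma)}4,\qquad \nu=\frac{\beta}{1-\beta},\qquad \kappa=1+\frac{d\gamma}{1+\gamma}.$$
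Direct calculation gives
$$1<2\beta<1+\gamma,\qquad \frac{d(1-\gamma)}{2\beta}+\frac1\nu=1,\qquad \kappa\beta=\begin{cases}\alpha,&d=1,\\ 6/5,&d=2.\end{cases} \tag{14}$$

The points of $K$ will be described by digits of two kinds. Some digits turn the normal vector $u$, and the others raise the point.

Let $a(i)=\lfloor\gamma i\rfloor$ and $\Lambda=\{i\ge1:a(i)=a(i-1)+1\}$. The digits are indexed by the pairs $(l,i)$, with $1\le l\le d$ and $i\ge1$, and by the single integers $k\ge1$. Each index receives a *rank* $s$ as follows.

* The pairs $(l,i)$ with $i\in\Lambda$ are called *turning*. Their rank is $s(l,i)=i+a(i)$.
* All other indices are called *rising*. Give a rising pair $(l,i)$ the weight $2\beta i$, and give $k$ the weight $\nu k$. Assign the ranks $1,2,3,\dots$ to the rising indices in order of nondecreasing weight.

By (14), the number of rising indices of weight at most $w$ is $w+O(1)$. Hence
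$$s(l,i)=2\beta i+O(1)\quad(i\notin\Lambda),\qquad s(k)=\nu k+O(1). \tag{15}$$
Since $2\beta<1+\gamma$, only finitely many pairs have $s(l,i)>i+a(i)$. We discard them, keep all other ranks, and read the discarded digits as zero in the formulas below.

Order the remaining indices by rank, placing the rising index first in case of a tie. There are $\kappa s+O(1)$ indices of rank at most $s$. Therefore
$$\text{the $N$-th index has rank }N/\kappa+O(1). \tag{16}$$

Fix an integer $Q\ge2$, and put $B=100Q$ and $\tau=\sum_{j\ge1}QB^{-j}\le1/99$. From now on constants $C$ may depend on $Q$. Let $\Omega$ be the compact space of all assignments $\omega$ of digits $0,\dots,Q-1$ to the indices, ordered lexicographically. For $\omega\in\Omega$ define $\xi,p\in\mathbb R^d$ and $c,w\in\mathbb R$ by
$$\xi_l=\sum_i\omega_{l,i}B^{-i},\qquad p_l=\sum_{i\in\Lambda}\omega_{l,i}B^{-a(i)},\qquad c=\sum_k\omega_kB^{-s(k)},$$
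$$w=\sum_{l=1}^d\bigg[\sum_{i\notin\Lambda}\omega_{l,i}B^{-s(l,i)}-\sum_{i\in\Lambda}\omega_{l,i}B^{-a(i)}\Big(\tfrac12\omega_{l,i}B^{-i}+\sum_{j>i}\omega_{l,j}B^{-j}\Big)\bigg].$$
Put $x=x(\omega)=(\xi,w+c)$ and $u=u(\omega)=(p,1)$, and note that $|p|\le1$. Primes refer to a second element $\omega'\in\Omega$.

**Lemma 4.2** (a) If $\omega$ precedes $\omega'$ and their first difference is at an index of rank $s$, then
$$u'^T(x'-x)\ge\tfrac14B^{-s},\qquad |p'-p|\le CB^{-\gamma s/(1+\gamma)}.$$

(b) There is $W\in C^1(\mathbb R^d)$, with bounded and $(2\beta-1)$-Hölder gradient, such that $W(\xi)=w$ and $\nabla W(\xi)=-p$ for every $\omega\in\Omega$.

**Proof.** Fix $l$. Let $Z_i$ and $P_i$ be the $i$-th summands of $\xi_l$ and $p_l$, with $P_i=0$ for $i\notin\Lambda$. Put $\Theta=\sum_iP_i(\frac12Z_i+\sum_{j>i}Z_j)$. Since $P_i$ is a fixed multiple of $Z_i$, expansion gives
$$\begin{aligned}\Theta-\Theta'+p_l'(\xi_l'-\xi_l)={}&\tfrac12\sum_i(P_i'-P_i)(Z_i'-Z_i)\\&-\sum_i(P_i'-P_i)\sum_{j>i}Z_j+\sum_i(Z_i'-Z_i)\sum_{j>i}P_j' .\end{aligned}$$
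The two inner sums lie in $[0,\tau B^{-i}]$ and $[0,\tau B^{-a(i)}]$, respectively. Write $\Delta=\omega'-\omega$ and recall that $s(l,i)\le i+a(i)$. We obtain
$$\begin{aligned}w'-w+p'^T(\xi'-\xi)={}&\sum_l\sum_{i\notin\Lambda}(1+\theta_{l,i})\Delta_{l,i}B^{-s(l,i)}\\&+\sum_l\sum_{i\in\Lambda}\big(\tfrac12\Delta_{l,i}^2+\theta_{l,i}\Delta_{l,i}\big)B^{-s(l,i)},\end{aligned} \tag{17}$$
with numbers $|\theta_{l,i}|\le\tau$.

(a) Adding $\sum_k\Delta_kB^{-s(k)}$ to (17) gives $u'^T(x'-x)$. The first differing index contributes at least $(\frac12-\tau)B^{-s}$. Every turning index contributes a nonnegative amount. The later rising indices have distinct ranks greater than $s$, so together they contribute at least $-(1+\tau)\tau B^{-s}$. This proves the first inequality.

A turning index at which the digits differ has $(1+\gamma)i\ge s$, and hence $a(i)\ge\gamma s/(1+\gamma)-1$. This proves the second inequality.

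(b) The vector $\xi$ determines all digits $\omega_{l,i}$, and hence $w$ and $p$. Suppose that $j$ is the least $i$ for which some $\Delta_{l,i}$ is nonzero. Then $|\xi'-\xi|\ge\frac12B^{-j}$ and $|p'-p|\le CB^{-\gamma j}\le CB^{-(2\beta-1)j}$. By (14) and (15), all pairs satisfy $s(l,i)\ge2\beta i-C$. So (17) has absolute value at most $CB^{-2\beta j}$. Theorem 2.1 now applies with $r=2\beta$. □

Next we construct a convex function whose sections at the points $x(\omega)$ are thin in the directions $u(\omega)$. Put
$$\beta_Q=\frac{\nu}{\nu+1+\log_B2}.$$
Then $\beta_Q<\beta$, and $\beta_Q\to\beta$ as $Q\to\infty$.

**Lemma 4.3** There is a convex function $g_1:\mathbb R^n\to\mathbb R$ such that, for all $\omega\in\Omega$, $z\in\mathbb R^n$ and $0\le\varepsilon\le1$,
$$D(z,x)\le\varepsilon\quad\Rightarrow\quad |z-x|\le\sqrt\varepsilon,\qquad u^T(z-x)\le C\varepsilon^{\beta_Q}.$$

**Proof.** Let $\lambda_k=B^{-s(k)}$ and $r_k=(2B)^{-k}$. Note that $\lambda_{k+1}\le\lambda_k/B$. Convolve $W$ with an even mollifier whose radius is a small fixed multiple of $\lambda_k^{1/(2\beta)}$. This gives smooth functions $W_k$ with uniformly bounded gradients and
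$$|W_k-W|\le\tau\lambda_k,\qquad \|\nabla^2W_k\|\le C\lambda_k^{1-1/\beta}\le CB^k .$$
The last inequality uses (15).

For $z=(\hat z,z_n)\in\mathbb R^d\times\mathbb R$ and $e\in\{0,\dots,Q\}^{\mathbb N}$ define
$$J_e(z)=\sum_{k\ge1}r_ke_k\Big(z_n-W_k(\hat z)-\sum_{j<k}e_j\lambda_j-\tfrac12e_k\lambda_k\Big).$$
The digit $Q$ is allowed here. Both $J_e(z)$ and $\nabla J_e(z)$ are continuous in $(e,z)$. Since $\sum r_kB^k<\infty$, there is $L$ such that $J_e+L|\cdot|^2$ is convex for every $e$. We take
$$g_1=\max_eJ_e+(L+1)|\cdot|^2 .$$

Write $J_\omega$ for $J_e$ with $e=(\omega_k)_k$. We show that this sequence is the only maximizer at $x=x(\omega)$. Let $e$ first differ from it at $k$, and put $\Delta=e_k-\omega_k$. For $j\ge k$, the numbers
$$\zeta_j=x_n-W_j(\xi)-\sum_{i\le k}\omega_i\lambda_i$$
satisfy $|\zeta_j|\le2\tau\lambda_k$. The terms of $J_\omega(x)-J_e(x)$ with index below $k$ cancel, and the $k$-th term is $r_k(\frac12\Delta^2\lambda_k-\Delta\zeta_k)$. In each later term, the bracket has absolute value at most $3\tau\lambda_k$ for $J_\omega$, and at most $(|\Delta|+3\tau)\lambda_k$ for $J_e$. As $\sum_{j>k}Qr_j\le\tau r_k$, we get
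$$J_\omega(x)-J_e(x)\ge r_k\lambda_k\big(\tfrac12\Delta^2-3\tau|\Delta|-6\tau^2\big)>0 .$$

Theorem 2.2 and the convexity of $J_\omega+L|\cdot|^2$ now give
$$D(z,x)\ge|z-x|^2+\max_eJ_e(z)-J_\omega(z). \tag{18}$$
This proves the first assertion and settles the case $\varepsilon=0$.

Let $e$ be obtained from $(\omega_j)_j$ by increasing the $k$-th digit by one. Then
$$\begin{aligned}J_e(z)-J_\omega(z)&=r_k\Big(z_n-W_k(\hat z)-\sum_{j\le k}\omega_j\lambda_j-\tfrac12\lambda_k\Big)-\lambda_k\sum_{j>k}r_j\omega_j\\&\ge r_k\big(z_n-W(\hat z)-c-\lambda_k\big).\end{aligned}$$
By (18), $D(z,x)\le\varepsilon$ therefore implies
$$z_n-W(\hat z)-c\le\lambda_k+\varepsilon/r_k\qquad\forall k\ge1.$$
Choose the least $k\ge1$ with $B^{-\nu k}r_k\le\varepsilon$. Since $B^{-\nu k}=(B^{-\nu k}r_k)^{\beta_Q}$, the right side is then at most $C\varepsilon^{\beta_Q}$. Finally, Lemma 4.2(b) gives
$$W(\hat z)-w+p^T(\hat z-\xi)\le C|\hat z-\xi|^{2\beta}\le C\varepsilon^\beta .$$
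Adding the two estimates bounds $u^T(z-x)$ as required. □

**Lemma 4.4** Let $M=\max\{Q,B^{1/(\kappa\beta_Q)}\}$, and let $\omega^{(N)}$ denote the digit at the $N$-th index. Put
$$t(\omega)=\eta\sum_{N\ge1}\omega^{(N)}M^{-N},\qquad K=\{(t(\omega),x(\omega)):\omega\in\Omega\}.$$
For sufficiently small $\eta\in(0,1]$, every level of $K$ is exposed with respect to the function $g_1$ of Lemma 4.3.

**Proof.** The set $K$ is compact, and $t(\cdot)$ is nondecreasing in the lexicographic order. Given a level $t$, let $\omega'$ be the last element with $t(\omega')=t$. We verify (13) for $g(z)=u'^T(x'-z)$.

Suppose that $D(z,x(\omega))\le\varepsilon:=t-t(\omega)$, so that $0\le\varepsilon\le1$. If $\omega=\omega'$, then $z=x'$ and $g(z)=0$. Otherwise $\omega$ precedes $\omega'$. Let their first difference be at the $N$-th index, of rank $s$. By (16),
$$\varepsilon\le\eta M^{1-N}\le C\eta B^{-s/\beta_Q}.$$
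Lemmas 4.2 and 4.3, together with $2\beta_Q<1+\gamma$, give
$$\begin{aligned}u'^T(z-x')&=-u'^T(x'-x)+u^T(z-x)+(u'-u)^T(z-x)\\&\le-\tfrac14B^{-s}+C\varepsilon^{\beta_Q}+CB^{-\gamma s/(1+\gamma)}\sqrt\varepsilon\\&\le B^{-s}\big(-\tfrac14+C\eta^{\beta_Q}+C\sqrt\eta\big).\end{aligned}$$
The constants do not depend on $\eta$, $\omega$ or $\omega'$. So the last expression is negative for small $\eta$. □

**Theorem 4.5** Let $m\ge1$.

(a) There is a system of $m$ DC inequalities on a square $X\subseteq\mathbb R^2$ with
$$\dim E_{\rm aff}=\dim E_{\rm Lip}=m+\tfrac54-\sqrt2 .$$

(b) For every $n\ge3$ there is a system of $m$ DC inequalities on a cube $X\subseteq\mathbb R^n$ for which $E_{\rm aff}$ has nonempty interior.

**Proof.** It suffices to take $m=1$. Indeed, if we add constraints with $g_i=h_i=0$ and $b_i>0$, then (i) remains true and (1) remains impossible. The new exceptional set thus contains the product of the old one with $(0,\infty)^{m-1}$. In (a), the matching upper bound is Theorem 3.3.

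(b) For $d=2$ we have $\kappa\beta=6/5$, so $M=Q$ when $Q$ is large. The levels of $K$ then fill $[0,\eta]$, and Lemmas 4.4 and 4.1 apply. For $n>3$, let all functions be independent of the additional variables.

(a) For $d=1$ the set of levels has dimension $\kappa\beta_Q\log Q/\log(100Q)$, which tends to $\alpha$. We thus have pairs $(g^{j},K_j)$, $j\ge1$, all of whose levels are exposed, and whose sets of levels have dimensions tending to $\alpha$. It remains to combine them.

Let $c_1,c_2>0$. Exposedness is preserved if $g^j(z)$ is replaced by $c_1g^j((z-z_0)/c_2)$ and each $(r,x)\in K_j$ by $(r_0+c_1r,\,z_0+c_2x)$. We may therefore assume that

* the points $x$ occurring in $K_j$ lie within $4^{-j}/10$ of $(0,4^{-j})$;
* the levels of $K_j$ lie in $[\frac12 10^{-4j},10^{-4j}]$;
* $|g^j(z)|\le2^{-j}$ for $|z|\le j$.

The function $g_1=|\cdot|^2+\sum_jg^j$ is finite and convex, and $K=\{(0,0)\}\cup\bigcup_jK_j$ is compact. Let a level $t$ of $K_j$ be exposed by $\bar x$ and $u$. Adding a convex function does not decrease $D$, so (13) still holds for $(r,x)\in K_j$.

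Any other $(r,x)\in K$ with $r\le t$ is $(0,0)$ or lies in some $K_i$ with $i>j$. Hence $x$ lies within $4^{-j}/40$ of a point $(0,s)$ with $s\le4^{-j-1}$. If $D(z,x)\le t-r$, then $|z-x|\le100^{-j}\le4^{-j}/10$. Therefore
$$u^T(z-\bar x)\le4^{-j}\Big(-\tfrac34+\sqrt2\big(\tfrac1{10}+\tfrac1{10}+\tfrac1{40}\big)\Big)<0 .$$
So the levels of all the sets $K_j$ are exposed for $(g_1,K)$, and Lemma 4.1 gives $\dim E_{\rm aff}\ge\alpha$. □

By (12), the constraint $f_1\le t$ is strictly feasible at every level of $K$ except possibly the lowest one. The failure in these examples is thus not caused by a lack of strictly feasible points.

## 5 Special cases

### 5.1 The case of affine $g$ and $h=0$

Let $\mathcal F(b)\ne\emptyset$ and $g(x)=r-u^Tx$. Assertion (i) says that $(u,r)\in\operatorname{epi}(\sigma_{\mathcal F(b)})$. By Theorem 5.2 in [3], applied to the functions $g_i-b_i$, assertion (ii) says that $(u,r)$ belongs to
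$$\mathcal K(b)=\bigcap_{y^*\in\prod_{i=1}^m\operatorname{dom}(h_i^*)}\bigg\{\operatorname{coneco}\Big[\bigcup_{i=1}^m\Big(\operatorname{epi}(g_i^*)-\big(y_i^*,h_i^*(y_i^*)-b_i\big)\Big)\Big]+\operatorname{epi}(\sigma_X)\bigg\},$$
where coneco denotes the generated convex cone. Theorems 3.3 and 4.5 therefore have the following form in terms of epigraphs.

**Theorem 5.1** Consider the set of $b$ with $\mathcal F(b)\neq\emptyset$ and $\operatorname{epi}(\sigma_{\mathcal F(b)})\ne\mathcal K(b)$. For $n=2$, its largest possible dimension is $m+\frac54-\sqrt2$. For $n\ge3$, it can have interior points.

### 5.2 The case $h_i=0$, $i=1,\dots,m$

Here (2) says that $\min_{x\in X}\max_i(g_i(x)-b_i)=0$. Hence $E$ lies in the boundary of the convex set $\{b:\mathcal F(b)\ne\emptyset\}$, and $\dim E\le m-1$ for every $n$. This is the classical consequence of Slater's condition. The additional term $\alpha$ in Theorem 3.3 is therefore due to the concave parts of the constraints.

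### 5.3 The case of a general convex $g$

The first part of the next theorem is a variant of the planar Sard theorems cited in the introduction, and is included for comparison. Its proof uses the regularization studied by Hiriart-Urruty [9].

**Theorem 5.2** Let $n=2$. Then $E$ is Lebesgue null. Its dimension can be arbitrarily close to $m$, even if only $h=0$ and continuously differentiable convex functions $g$ are admitted.

**Proof.** The set of $b$ for which (2) has a solution with $x_b\in X$ and $y_b\in\partial H(x_b)$ is closed and contains $E$. Suppose that it contains $b+t\mathbf 1$. Then there are $x\in X$ and $y\in\partial(G_b+\delta_X)(x)\cap\partial H(x)$ with $t=G_b(x)-H(x)$.

The infimal convolutions of $G_b+\delta_X$ and of $H$ with $\frac12|\cdot|^2$ have Lipschitz gradients. At $x+y$ both gradients equal $y$, and the two values differ by $t$. By Theorem 2.3, such $t$ form a null set for each $b$. Fubini's theorem gives the first assertion.

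For the second assertion it again suffices to take $m=1$. Keep $Q,B,\tau$ as in section 4. Let $0<s\le1$, $R=B^{1+s}$, $X=[-1,1]^2$ and $g_1=|\cdot|^2$. Let $K$ consist of the pairs
$$\Big((15Q)^{-2}\sum_{j\ge1}(Ql_j+k_j)R^{-2j},\ \Big(\sum_{j\ge1}k_jB^{-j},\sum_{j\ge1}l_jR^{-j}\Big)\Big),\qquad k_j,l_j\in\{0,\dots,Q-1\}.$$
For $(t,\bar x)\in K$ put $g(z)=|z_1-\bar x_1|^{1+s}-(z_2-\bar x_2)$. This function is convex, of class $C^1$, and $5$-Lipschitz on $X$.

Let $(r,x)\in K$ with $r\le t$. If $r=t$, then $x=\bar x$ and (13) is trivial. Otherwise let $j$ be the first place at which the digits differ. If the digits $l_j$ differ, then $g(x)\ge(1-\tau)R^{-j}$. If only the digits $k_j$ differ, then $g(x)\ge((1-\tau)^2-\tau)R^{-j}$. In both cases $g(x)\ge\frac12R^{-j}$, while $\sqrt{t-r}\le\frac1{10}R^{-j}$.

Since $D(z,x)=|z-x|^2$, condition (13) holds. By Lemma 4.1 every level is exceptional. The levels form a set of dimension $\log Q/((1+s)\log B)$, which tends to $1$ as $Q\to\infty$ and $s\to0$. □

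## 6 Conclusions

For finite data on a compact convex set in the plane, and for objectives $g-h$ in which $g$ has a Lipschitz gradient, the constraint qualification of [3] can be omitted outside a set of right-hand sides of codimension at least $\sqrt2-\frac54$. This number cannot be increased, even for affine objectives. In three or more variables, no qualification that guarantees the theorem for all affine objectives can hold at almost every right-hand side of every DC system. We have not determined the largest dimension for objectives whose gradients have a prescribed Hölder exponent below one.
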